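# A SHORT PROOF OF EFFICIENT ONLINE REINFORCEMENT LEARNING WITH ALL-POLICY LINEAR Q-REALIZABILITY AND SPARSE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic reinforcement learning in which the action values of all policies are nearly linear in $d$ known features and every transition is concentrated on at most $K$ states. Anonymous (2026) showed that a polynomial-time online algorithm attains regret

$$\widetilde O\Big(dH\sqrt{A\min\{A,d\}KH(H-1)T}\Big)$$

with $A$ actions, horizon $H$ and $T$ episodes, plus a term proportional to the model errors. We give a short proof of the full theorem and reduce the error term by a factor $\sqrt d$. A single Q-learning rule, which averages a quadratic function of its targets, both finds the states that matter and learns to act on them. Its analysis consists of Jensen's inequality and one deterministic summation lemma. Apart from elementary inequalities, we import only the classical regret bound for online linear regression.

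## 1 INTRODUCTION

Features let a reinforcement learner act in states it has never seen. Under *all-policy linear Q-realizability*, they represent the action values of every Markov policy, though they need not represent transitions or Bellman backups. This assumption permits sample-efficient learning (Weisz et al., 2023), but polynomial running time has been harder to obtain.

Anonymous (2026) obtained it, with square-root regret, for *sparse stochastic transitions*. Their algorithm first stores a small set of noninitial states. It then runs a tabular learner on that set, a contextual bandit at the initial state, and a default action elsewhere. Much of their proof concerns three tabular estimates: how fast unexplored states become hard to reach, the regret on stored states, and the sum of squared biases passed to the bandit. They use two different learners for these estimates, each with a long variance analysis.

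We keep their two-phase design and change the learner. Ours keeps running averages of $\psi(\eta X)$, where $X$ is a Q-learning target, $\psi(y)=y+y^2$, and $\eta$ ranges over a short grid. The square accounts for the variance of the target, so optimism follows from Jensen's inequality. The squares then telescope along trajectories, so no sum of variances has to be estimated.

**Contributions.**

1. **One lemma for three estimates.** All three tabular estimates follow from the deterministic Lemma A.3.
2. **Discovery of fixed length.** Lemma 5.2 bounds the loss at an omitted state by the time it remained novel. Summing over time replaces the stopping test and the decomposition by advantage scale.
3. **One geometric tool.** A greedy list of feature vectors provides the support cover, the novelty test, and the initial action in both phases.
4. **A slightly stronger theorem.** The factor $d^2$ in the error term becomes $d^{3/2}$, and the algorithm does not need to know the transition tail mass.

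## 2 RELATED WORK

**All-policy linear realizability.** Weisz et al. (2023) introduced the idea of skipping states whose actions have nearly equal values. Mhammedi (2025) gave an algorithm based on a classification oracle, and Ke et al. (2026) an efficient one for deterministic transitions. Recent efficient algorithms for offline data (Zheng, 2026) and for linear Bellman completeness (Fan, 2026) concern different settings.

The only earlier proof of the present regret guarantee that we know is that of Anonymous (2026). From it we take the two phases, the support cover, the novelty test with several matrices and its pigeonhole argument, labels stopped at the next stored state, the comparison policy, and the use of squared bias in the initial regression. We prove everything we use from that paper. Table 1 shows what changes.

*Table 1: Ingredients of the two proofs.*

| Step | Anonymous (2026) | This paper |
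|---|---|---|
| Optimism | Two empirical Bernstein bounds | Jensen's inequality |
| Reaching novel states | Slowly growing batches, variance recursion | Lemma A.3 |
| Regret on stored states | Union bound over batch profiles | Lemma A.3 |
| Squared bias | Regret on selected episodes | Lemma A.3 |
| Loss at omitted states | One stopping time per advantage scale | One sum over time |
| Geometry | Two designs and a determinant bound | Lemma A.1 |
| Initial action | Design, SquareCB and OFUL | Procedure 1 |

**Tabular learning.** Our step sizes and the $(1+1/H)$ propagation behind Lemma A.3 are due to Jin et al. (2018). Convex utilities were used for exploration by O'Donoghue (2021), and with these step sizes for risk-sensitive control by Fei et al. (2020). The telescoping of squares is a form of the total-variance argument of Azar et al. (2017). Inverse-count bonuses appear in Lee & Oh (2025), and our truncation of a potential resembles the clipping of Simchowitz & Jamieson (2019).

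**Online learning tools.** Greedy lists are the core sets used, for example, by Yin et al. (2022). Procedure 1 is inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) on a reweighted spanner, following Zhu et al. (2022). We append the prediction to the feature vector so that the predictor need not be linear.

## 3 PROBLEM FORMULATION AND MAIN RESULT

**States, actions, and observations.** The MDP has horizon $H\ge2$, disjoint standard Borel layers $\mathcal S_1,\dots,\mathcal S_H$, a terminal state $\perp$ at layer $H+1$, and actions $\mathcal A=[A]$. An episode begins at a fresh draw $S_1\sim\mu$, called the *root*, where $\mu$ is arbitrary and unknown. At layer $h$, the pair $(S_h,A_h)$ generates a reward $R_h\in[0,1]$ and a state $S_{h+1}$ from an unknown joint Markov kernel. The learner interacts only through complete episodes.

**Values and regret.** A state determines its layer, so we write $Q^\pi,V^\pi$ without layer subscripts. Put $J(\pi)=\mathbb E V^\pi(S_1)$. Let $\pi^\star$ be a deterministic policy that is optimal at every state, with values $Q^\star,V^\star,J^\star$. If the learner uses the randomized Markov policy $\pi_t$ in episode $t$, its regret is

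$$\mathrm{Reg}_T=\sum_{t=1}^T\big(J^\star-J(\pi_t)\big).$$

**Assumption 3.1 (All-policy linear action values).** *The learner knows $B>0$, $\kappa\in[0,H]$, and measurable features $\phi(s,a)\in\mathbb R^d$ of norm at most one. For each deterministic Markov policy $\pi$ and each layer, some $\theta$ with $\|\theta\|_2\le B$ satisfies $|Q^\pi-\phi^\top\theta|\le\kappa$ throughout that layer.*

**Assumption 3.2 (Sparse transition support).** *For known $K\in\mathbb N$ and $\upsilon\in[0,1]$, every state–action pair $x$ has an unknown set $\mathcal N(x)$ of at most $K$ states that contains the next state with probability at least $1-\upsilon$.*

Put $\chi=\kappa+H\upsilon/2$.

**Computation model.** We count real arithmetic, comparisons, square roots, logarithms, rounding, feature evaluations, tests of state equality, and draws from distributions on $\mathcal A$. Ties are broken in a fixed order.

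**Theorem 3.3 (Efficient regret).** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge1$ and $\delta\in(0,1)$. Algorithm 1 uses a number of operations polynomial in $A,d,H,K,T,B,\log(1/\delta)$, and with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le\widetilde O\Big(dH\sqrt{A\min\{A,d\}KH(H-1)T}+A\min\{A,d\}H^2(H-1)d^{3/2}\chi T\Big).\tag{1}$$

*Here $\widetilde O$ hides only universal constants and logarithms of $A,d,H,K,T,1+B,1/\delta$.*

**Reading the bound.** Replacing $d^{3/2}$ by $d^2$ gives Theorem 3.3 of Anonymous (2026). The regret is trivially at most $HT$, and it is zero when $A=1$.

## 4 ALGORITHM

Set $\ell=\lceil\log(8AHT^3/\delta)\rceil$ and $\lambda=(2(B+H)T)^{-2}$. Let $r$ be the least positive integer with $2^r>(1+4r/\lambda)^{d+1}$, so that $d<r=O(d\log(d/\lambda))$. Define

$$\begin{gathered}m=\min\{A,r\},\qquad L=3rK+\ell+1,\qquad M=(H-1)Lr,\qquad D=AHM,\\ N=\big\lceil\sqrt{mDT}\big\rceil,\qquad \gamma=\sqrt m\,\big(H\sqrt{D/T}+\kappa\big).\end{gathered}\tag{2}$$

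> **Algorithm 1.** If $N\ge T$, always play action 1. Otherwise, run discovery (Section 4.2) for $N$ episodes to obtain a set $Z$. Then run restricted learning (Section 4.3) on $Z$ for $T-N$ episodes.

### 4.1 SHARED PROCEDURES

**Lists.** Consider a set of items $x$, each with a vector $\mathbf y(x)$ of norm at most 2 in a common dimension at most $d+1$. A list $\mathcal L$ of items *covers* $x$ if

$$\mathbf y(x)^\top W_{\mathcal L}^{-1}\mathbf y(x)\le1,\qquad W_{\mathcal L}=\lambda I+\sum_{b\in\mathcal L}\mathbf y(b)\mathbf y(b)^\top.$$

Lists start empty, and only uncovered items are appended. A list covers its own members, and a covered item stays covered. A *spanner* is a list that covers every item. Lists have fewer than $r$ members (Lemma A.1), so spanners always exist. For a finite set of items, one pass finds a spanner.

> **Procedure 1: ROOT$(s,\hat f)$.** The inputs are a root state $s$ and predictions $\hat f:\mathcal A\to[0,2H]$.
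>
> 1. Let $\hat a$ maximize $\hat f$. Put $\hat g(a)=\hat f(\hat a)-\hat f(a)$ and $\omega(a)=\gamma/(\gamma+\hat g(a))$.
> 2. Find a spanner $\mathcal L$ of $\mathcal A$ for the vectors $\sqrt{\omega(a)}\,\big(\phi(s,a),\hat f(a)/(2H)\big)$. It has at most $m$ members.
> 3. Give each $b\in\mathcal L$ probability $\omega(b)/(2m)$, add the remaining mass to $\hat a$, and draw an action.

**Episodes.** Each phase numbers its episodes from 1. Episode $t$ starts with a finite set $Z_t$ of *stored* states, a disjoint set $\mathcal G_t$ of *novel* states, and scores $Q_t:Z_t\times\mathcal A\to[0,H]$. Neither set contains a root. The policy uses Procedure 1 at the root, is greedy for $Q_t$ on $Z_t$, and plays action 1 elsewhere. Put

$$V_t=\max_aQ_t(\cdot,a)\ \text{ on }Z_t,\qquad V_t=H\ \text{ on }\mathcal G_t,\qquad V_t(\perp)=0.$$

**Stops and labels.** The *stops* of episode $t$ are its times in $Z_t\cup\mathcal G_t\cup\{\perp\}$, up to and including the first time in $\mathcal G_t\cup\{\perp\}$. A stop $v$ has a layer $h_v$, a state $z_v$, and a value $V_v=V_t(z_v)$.

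Every stop except the last is a *visit*. A visit $v$ plays a pair $u_v$ and collects total reward $R_v$ before the next stop $v^+$. It gives $u_v$ the label

$$X_v=R_v+V_{v^+}\in[0,2H].$$

Likewise, the *root label* $Y_t$ is the reward collected before the first stop plus the value of that stop.

**Scores.** Put

$$\psi(y)=y+y^2,\qquad\alpha_n=\frac{H+1}{H+n},\qquad\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad\mathcal E=\Big\{\frac{2^{-k}}{10H}:k=0,\dots,\lceil\log_2T\rceil\Big\}.$$

Suppose $u$ received labels $X_1,\dots,X_n$ in the earlier episodes of the current phase. Then $Q_t(u)$ is the largest $q\in[0,H]$ such that

$$\psi(\eta q)\le\sum_{i=1}^n\alpha_n^i\,\psi(\eta X_i)+\ell\alpha_n\qquad\text{for all }\eta\in\mathcal E.\tag{3}$$

In particular, $Q_t(u)=H$ when $n=0$.

### 4.2 DISCOVERY PROCEDURE

Discovery treats all rewards as zero when forming labels and calls Procedure 1 with $\hat f=0$. It starts from $Z_1=\varnothing$.

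Each layer $h\in\{2,\dots,H\}$ keeps $L$ lists. Their items are the pairs $(z,a)$ of that layer, with vectors $\phi(z,a)-\phi(z,1)$. An unstored state $z$ is novel if some list of its layer fails to cover some pair $(z,a)$. If an episode's last stop is a novel state $z$, then after the episode we store $z$ and append one such pair to one such list.

The output is $Z=Z_{N+1}$. By construction,

$$|Z|\le M,\qquad\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots,\qquad Z\subseteq Z_t\cup\mathcal G_t\quad(t\le N).\tag{4}$$

### 4.3 RESTRICTED LEARNING PROCEDURE

This phase starts with no labels, uses the true rewards, and keeps $Z_t=Z$ and $\mathcal G_t=\varnothing$. Let $x_i$ be the feature vector of the root pair played in episode $i$. For an action $a$ with feature vector $x$ at the current root, the prediction $\hat f_t(a)$ is the projection onto $[0,2H]$ of

$$x^\top\Big(\frac{H^2}{B^2}I+xx^\top+\sum_{i<t}x_ix_i^\top\Big)^{-1}\sum_{i<t}x_iY_i.$$

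This is the Vovk–Azoury–Warmuth forecaster (Azoury & Warmuth, 2001; Vovk, 2001). Write $\hat Y_t$ for its prediction at $x_t$. Its classical guarantee (see Cesa-Bianchi & Lugosi, 2006, Section 11.8) is that, for any sequence of at most $T$ examples with $\|x_t\|_2\le1$ and $Y_t\in[0,2H]$, and any $\|\theta\|_2\le B$,

$$\sum_t\big[(\hat Y_t-Y_t)^2-(x_t^\top\theta-Y_t)^2\big]\le\Lambda:=H^2+4H^2d\log\Big(1+\frac{TB^2}{dH^2}\Big).\tag{5}$$

The projection can only reduce the left side.

## 5 ANALYSIS

We bound the loss from acting only on $Z$, and then the regret against the best policy that does so. Assume $N<T$, which implies $mD<T$. Put

$$\varepsilon=4\sqrt r\,\chi+1/T.$$

Appendix A.1 defines a *discovery event* and a *learning event*. Each has probability at least $1-\delta/2$, the latter conditionally on any discovery history. Appendix A proves the statements of Sections 5.1–5.3.

### 5.1 A SUPPORT COVER AND THE OMITTED STATES

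Let $\mathrm{rg}(z)=\max_aQ^\star(z,a)-\min_aQ^\star(z,a)$. The first lemma is a variant of the support cover of Anonymous (2026). We need it only for $Q^\star$.

**Lemma 5.1 (Support cover).** *For each $h\in\{2,\dots,H\}$, there is a set $C_h\subseteq\mathcal S_h$ of at most $rK$ states such that every pair $x$ of layer $h-1$ satisfies*

$$\mathbb E\big[\mathrm{rg}(S_h)\mathbf 1\{S_h\notin C_h\}\mid x\big]\le\varepsilon.$$

It follows that some list accumulates range very slowly, so a state that this list covers early is nearly harmless to omit.

**Lemma 5.2 (Omitted states).** *On the discovery event, every state $z\notin Z\cup\mathcal G_N$ in layers $2,\dots,H$ satisfies*

$$V^\star(z)-Q^\star(z,1)\le\varepsilon+\frac{\varepsilon}{rK}\sum_{t=1}^N\mathbf 1\{z\in\mathcal G_t\}.$$

### 5.2 DISCOVERY GUARANTEE

Define $Q^Z,V^Z$ by backward induction, maximizing over actions at roots and on $Z$, and taking action 1 elsewhere. These are the values of a deterministic Markov policy that is optimal under this restriction. Put $J^Z=\mathbb EV^Z(S_1)$.

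**Theorem 5.3 (Restriction loss).** *On the discovery event,*

$$J^\star-J^Z=O\Big(\ell^2mHD\Big(\frac1N+\frac{\varepsilon}{rK}\Big)\Big).$$

### 5.3 REGRET AFTER DISCOVERY

In restricted learning, put $\mathrm{gap}_v=V^Z(z_v)-Q^Z(u_v)$ at each visit and $\Delta_v=V_v-V^Z(z_v)$ at each stop. Write $\Delta_t$ for $\Delta_v$ at the first stop of episode $t$. This is the error that the learned scores introduce into $Y_t$.

**Lemma 5.4 (Tabular regret and squared bias).** *On the learning event,*

$$\sum_v\mathrm{gap}_v=O\big(\ell^2H\sqrt{DT}\big),\qquad\sum_t\Delta_t^2=O(\ell^3H^2D).$$

**Lemma 5.5 (Restricted regret).** *On the learning event, the policies of the second phase satisfy*

$$\sum_t\big(J^Z-J(\pi_t)\big)=\widetilde O\big(H\sqrt{mDT}+\sqrt m\,\kappa T\big).$$

### 5.4 PROOF OF THE MAIN THEOREM

The first $\min\{N,T\}$ episodes cost at most $HN\le2H\sqrt{mDT}$. If episodes remain, both events hold with probability at least $1-\delta$. We then add $T$ times the bound of Theorem 5.3 to the bound of Lemma 5.5. Since $\varepsilon T=4\sqrt r\chi T+1$ and $mD\le\sqrt{mDT}$ in this case, we obtain

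$$\mathrm{Reg}_T=\widetilde O\Big(H\sqrt{mDT}+\frac{mHD}{\sqrt r\,K}\,\chi T+\sqrt m\,\kappa T\Big).$$

By (2), $m=\widetilde O(\min\{A,d\})$ and $D=\widetilde O(AH(H-1)d^2K)$. Together with $r>d$ and $\kappa\le\chi$, this gives (1).

For the running time, an episode needs one spanner pass, $A$ regression predictions, and at most $HAL$ covering tests, all in dimension at most $d+1$. It also needs at most $HT$ tests of state equality. There are at most $AT$ scores, each computed from at most $T$ labels by solving $|\mathcal E|$ quadratic equations. Since $r$ and $L$ are polynomially bounded, so is the total cost. ∎

## 6 DISCUSSION

**Conclusion.** The regret theorem of Anonymous (2026), including approximate realizability and transition tails, follows from greedy lists, the score rule (3), and online least squares. Sparsity enters only through Lemma 5.1. Realizability is needed only for deterministic policies.

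**Scope.** Their discovery procedure can stop early with a certificate, whereas ours always runs for $N$ episodes. The regret theorem does not require early stopping. We do not revisit their lower bounds, and the optimal dependence on $d$, $H$ and $K$ remains open.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## A PROOFS

### A.1 CONCENTRATION AND THE TWO EVENTS

Write $\mathbb E_t$ for expectation given the history before episode $t$. Suppose $U_t$ is determined by the end of episode $t$ and $\mathbb E_te^{U_t}\le1$. Over any fixed range of episodes, Markov's inequality gives

$$\sum_tU_t\le\ell\qquad\text{except with probability }e^{-\ell}.\tag{6}$$

On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So for $U_t\in[0,1]$, (6) applies to $U_t-2\mathbb E_tU_t$ and to $\frac12\mathbb E_tU_t-U_t$. It gives, respectively,

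$$\sum_tU_t\le2\sum_t\mathbb E_tU_t+\ell,\qquad\sum_t\mathbb E_tU_t\le2\sum_tU_t+2\ell.\tag{7}$$

Every probabilistic step below is an instance of (6). There are at most $AT$ stored pairs, and $|\mathcal E|\le\min\{T,\ell\}$. The instances are counted as follows.

- Discovery uses at most $AT^3$ in Lemma A.2, at most $HT$ in Lemma 5.2, and one in Theorem 5.3.
- Restricted learning uses at most $2AT^3$ in Lemma A.2 and three in Lemma 5.5.

The event of a phase is that all its instances hold. It fails with probability at most $4AHT^3e^{-\ell}\le\delta/2$. We combine the resulting inequalities pathwise and never condition an expectation on these events.

### A.2 GREEDY LISTS

**Lemma A.1.** *Every list has fewer than $r$ members. Suppose a function $g$ on the items satisfies $|g-\mathbf y^\top\theta|\le c$, where $\|\theta\|_2\le2(B+H)$. If $\mathcal L$ covers $x$, then*

$$|g(x)|\le\Big(\sum_{b\in\mathcal L}g(b)^2\Big)^{1/2}+2\sqrt r\,c+\frac1T.$$

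*Proof.* Each appended item more than doubles $\det W_{\mathcal L}$. A list of length $r$ would therefore give $2^r<\det(W_{\mathcal L}/\lambda)\le(1+4r/\lambda)^{d+1}$, contrary to the choice of $r$.

If $\mathcal L$ covers $x$, Cauchy–Schwarz gives

$$|\mathbf y(x)^\top\theta|\le\sqrt{\theta^\top W_{\mathcal L}\theta}\le\frac1T+\Big(\sum_{b\in\mathcal L}(\mathbf y(b)^\top\theta)^2\Big)^{1/2}.$$

Replacing $\mathbf y^\top\theta$ by $g$ costs at most $c$ on the left and $\sqrt r\,c$ on the right. ∎

### A.3 TWO LEMMAS FOR THE TABULAR LEARNER

Since $\alpha_1=1$, the weights $\alpha_n^1,\dots,\alpha_n^n$ sum to one for $n\ge1$. Also $(H+n+1)\alpha_{n+1}^i=n\alpha_n^i$. Thus the nonnegative sequence $(H+n)\alpha_n^i$, $n\ge i$, starts at $H+1$ and drops by $H\alpha_n^i$ at step $n$. Hence

$$\alpha_n^i\le\alpha_n,\qquad\sum_{n\ge i}\alpha_n^i\le1+\frac1H.\tag{8}$$

**Lemma A.2 (Confidence).** *Fix $n\in[T]$, a number $\eta$ with $|\eta|\le1/(10H)$, and a stored pair, specified by its rank in the order of storage. Attach to its $i$th visit a variable $X_i\in[0,2H]$ determined by the end of that episode. Let $\bar X_i$ be its mean given the history through the visit's action. Except with probability $e^{-\ell}$, if the pair receives $n$ visits, then*

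$$\sum_{i=1}^n\alpha_n^i\,\psi(\eta\bar X_i)\le\sum_{i=1}^n\alpha_n^i\,\psi(\eta X_i)+\ell\alpha_n.$$

*Proof.* For $c\in[0,1]$, the function $e^{-c\psi(y)}$ is concave on $[-1/5,1/5]$, because its second derivative is $c\,[c(1+2y)^2-2]\,e^{-c\psi(y)}$. By Jensen's inequality, $\exp\{c[\psi(\eta\bar X_i)-\psi(\eta X_i)]\}$ has conditional mean at most one.

An episode visits the pair at most once. If episode $t$ contains visit $i\le n$, let $U_t$ be the exponent above with $c=\alpha_n^i/\alpha_n$. Otherwise let $U_t=0$. Now apply (6). ∎

In both phases we apply this lemma to the labels, for all pairs, all $n\in[T]$, and all $\eta\in\mathcal E$. Since $\psi$ increases on $[0,\infty)$, comparison with (3) gives optimism:

$$\text{if }q\in[0,H]\text{ and every earlier label of }u\text{ has conditional mean at least }q,\text{ then }Q_t(u)\ge q.\tag{9}$$

The second lemma is deterministic. Write $\mathrm{first}(t)$ and $\mathrm{last}(t)$ for the first and last stops of episode $t$, which may coincide.

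**Lemma A.3 (Summation).** *Within one phase, assign numbers $f_v\ge0$ to stops and $g_v\ge0$ to visits. Suppose that each visit $v$ satisfies*

$$f_v+g_v\le\sum_{i=1}^n\alpha_n^if_{w_i^+}+2\ell\alpha_n,\tag{10}$$

*where $w_1,\dots,w_n$ are the $n=n(v)\ge0$ earlier visits to its pair. Then*

$$\sum_tf_{\mathrm{first}(t)}+\sum_vg_v\le3\sum_tf_{\mathrm{last}(t)}+3\ell^2D.$$

*Proof.* Multiply (10) by $c_v=(1+1/H)^{h_v-2}\in[1,3]$ and sum over visits. Visits to the same pair have the same layer. So by (8), the total coefficient of $f_{w^+}$ on the right is at most $(1+1/H)c_w\le c_{w^+}$. Therefore

$$\sum_{\text{visits }v}c_v(f_v+g_v)\le\sum_{\text{visits }w}c_{w^+}f_{w^+}+6\ell\sum_{\text{visits }v}\alpha_{n(v)}.$$

Within each episode, $\sum_v(c_vf_v-c_{v^+}f_{v^+})$ telescopes to the term of the first stop minus that of the last. Finally, there are at most $AM$ pairs and $\ell\ge3\log(T+1)$, so

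$$\sum_v\alpha_{n(v)}\le AM(H+1)\log(T+1)\le\ell D/2.\qquad∎$$

### A.4 STRUCTURAL LEMMAS FOR DISCOVERY

*Proof of Lemma 5.1.* Take a spanner $\mathcal L$ of all pairs of layer $h-1$, with vectors $\phi$, and put $C_h=\bigcup_{b\in\mathcal L}\mathcal N(b)$. Let $\pi$ minimize $Q^\star$ on $\mathcal S_h\setminus C_h$ and agree with $\pi^\star$ everywhere else.

The expectation in the lemma equals $g(x)=Q^\star(x)-Q^\pi(x)$. This function is within $2\kappa$ of a linear function whose coefficient has norm at most $2B$. On $\mathcal L$ it lies in $[0,H\upsilon]$. Lemma A.1 gives

$$g\le\sqrt r\,H\upsilon+4\sqrt r\,\kappa+1/T\le\varepsilon.\qquad∎$$

*Proof of Lemma 5.2.* We first claim that, after any number $k\le N$ of episodes, each layer $h$ has a list $\mathcal L$ with

$$\sum_{(s,a)\in\mathcal L}\mathrm{rg}(s)\le\frac{k\varepsilon}{rK}.\tag{11}$$

For $k=0$ the lists are empty. For $k\ge1$, give each state $s$ of the layer the weight $\min\{1,rK\,\mathrm{rg}(s)/(k\varepsilon)\}$. Let $U_t$ be the weight of episode $t$'s layer-$h$ state if that state lies outside $C_h$, and zero otherwise. Lemma 5.1 gives $\mathbb E_tU_t\le rK/k$. By (7), used once for each $(h,k)$, we have $\sum_{t\le k}U_t\le2rK+\ell$.

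The states of $C_h$ have total weight at most $rK$. Hence the states stored at layer $h$ in the first $k$ episodes have total weight at most $3rK+\ell<L$. Each contributes one item to one list, so some list has total weight below one. No weight on that list is truncated, which proves (11).

Now let $z\notin Z\cup\mathcal G_N$, and put $k=\sum_{t\le N}\mathbf 1\{z\in\mathcal G_t\}<N$. By (4), $z\notin\mathcal G_{k+1}$. Since $z$ is never stored, every list of its layer covers $(z,\pi^\star(z))$ after $k$ episodes.

Apply Lemma A.1 to the list in (11), with $g(s,a)=Q^\star(s,a)-Q^\star(s,1)$ and $c=2\kappa$. Since $|g(s,a)|\le\mathrm{rg}(s)$, it gives $g(z,\pi^\star(z))\le k\varepsilon/(rK)+\varepsilon$. ∎

### A.5 PROOF OF THE DISCOVERY GUARANTEE

*Proof of Theorem 5.3.* Fix a history in the discovery event. Let $\beta$ follow $\pi^\star$ at roots and on $Z$, and play action 1 elsewhere. Then $J(\beta)\le J^Z$.

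Let $p_t(x)$ be the probability that a fresh trajectory, started from the state or pair $x$ and continued with $\beta$, meets $\mathcal G_t$. By (4), $p_t$ is nonincreasing in $t$. Let $\nu$ be the law of the root pair during discovery, which is the same in every episode.

*Step 1. Labels dominate hitting probabilities.* For a pair $x$, let $\bar X_t(x)$ be the mean of $V_t$ at the next state in $Z_t\cup\mathcal G_t\cup\{\perp\}$, when $x$ is followed by action 1 repeatedly. This is the conditional mean of a label collected from $x$ in episode $t$. We show by induction on $t$ that

$$\bar X_t(x)\ge Hp_t(x)\quad\text{for every pair }x.$$

By the induction hypothesis and the monotonicity of $p_t$, all earlier labels of a stored pair $u$ have conditional mean at least $Hp_t(u)$. So (9) gives $Q_t(u)\ge Hp_t(u)$. Hence $V_t\ge Hp_t$ on $Z_t\cup\mathcal G_t\cup\{\perp\}$. By (4), $\beta$ plays action 1 until it reaches this set. Averaging over the state reached completes the induction.

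In particular, $\mathbb E_tY_t\ge H\,\mathbb E_\nu p_t$.

*Step 2. Root labels have a small sum.* Take $\eta=1/(10H)$, $f_v=\psi(\eta V_v)$, and $g_v=0$. Actions at visits are greedy and labels contain no rewards, so (3) implies (10). At a last stop, $f_v=0$ unless a new state is stored. That happens at most $M$ times, each with $f_v=0.11$.

Lemma A.3 now gives $\eta\sum_tY_t\le M+3\ell^2D$. Applying (7) to $Y_t/H\in[0,1]$ and using Step 1, we obtain

$$\sum_{t=1}^N\mathbb E_\nu p_t=O(\ell^2D).\tag{12}$$

*Step 3. The loss of $\beta$.* For a root pair $x$, put $g(x)=Q^\star(x)-Q^\beta(x)\ge0$. Follow $\beta$ from $x$, and let $\tau$ be the first layer with $S_\tau\in\mathcal G_N\cup\{\perp\}$. Telescoping the Bellman equations gives

$$g(x)=\mathbb E\Big[\sum_{2\le h<\tau}\big(V^\star(S_h)-Q^\star(S_h,\beta(S_h))\big)+(V^\star-V^\beta)(S_\tau)\Big].$$

The last term contributes at most $Hp_N(x)\le(H/N)\sum_tp_t(x)$. Summands at states of $Z$ vanish, and Lemma 5.2 bounds the others. A trajectory meets each $\mathcal G_t$ at most $H$ times, so

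$$g(x)\le H\varepsilon+H\Big(\frac1N+\frac{\varepsilon}{rK}\Big)\sum_{t=1}^Np_t(x).\tag{13}$$

During discovery, Procedure 1 uses the vectors $(\phi(s,a),0)$ and gives each spanner action probability at least $1/(2m)$. Apply Lemma A.1 to $g(s,\cdot)\ge0$ with $c=2\kappa$, and average over $s\sim\mu$. This yields

$$J^\star-J(\beta)=\mathbb E\,g(S_1,\pi^\star(S_1))\le2m\,\mathbb E_\nu g+\varepsilon.$$

Substitute (13) and (12). The terms $2mH\varepsilon+\varepsilon$ are absorbed because $D\ge rK$. ∎

### A.6 TABULAR REGRET AND SQUARED BIAS

From here on we condition on the discovery history, so $Z$ is fixed.

*Proof of Lemma 5.4.* For a visit $v$, put $X_v^Z=R_v+V^Z(z_{v^+})$. Its conditional mean is $Q^Z(u_v)$. If all earlier score tables dominate $Q^Z$, then all earlier labels of $u$ have conditional mean at least $Q^Z(u)$. Induction and (9) therefore give $Q_t\ge Q^Z$ on stored pairs. Hence $0\le\Delta_v\le H$.

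*Step 1. A potential satisfying (10).* Fix $\eta\in\mathcal E$ and define

$$\begin{aligned}f_v&=\psi(\eta V_v)+\psi\big(-\eta V^Z(z_v)\big)+6\eta^2Hh_v\\&=\eta\Delta_v+\eta^2\big(V_v^2+V^Z(z_v)^2+6Hh_v\big)\ \ge\ 0.\end{aligned}$$

We check (10) with $g_v=\eta\,\mathrm{gap}_v/2$. If $n=0$, then $f_v+g_v<1\le2\ell\alpha_0$. If $n\ge1$, then

$$\begin{aligned}\psi(\eta V_v)&\le\sum_i\alpha_n^i\,\psi(\eta X_{w_i})+\ell\alpha_n,\\ \psi\big(-\eta V^Z(z_v)\big)+g_v\le\psi\big(-\eta Q^Z(u_v)\big)&\le\sum_i\alpha_n^i\,\psi(-\eta X^Z_{w_i})+\ell\alpha_n.\end{aligned}$$

The first line is (3). The second uses $\psi'\ge1/2$ on $[-1/10,0]$, followed by Lemma A.2 for the variables $X^Z$ and the parameter $-\eta$.

For $R,V\in[0,H]$ we have $(R+V)^2\le V^2+3HR$. Since $R_w\le h_{w^+}-h_w$, it follows that

$$\psi(\eta X_w)+\psi(-\eta X_w^Z)+6\eta^2Hh_w\le f_{w^+}.$$

Adding the two lines above and using $h_{w_i}=h_v$ proves (10).

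*Step 2. Regret.* Every last stop is terminal and has potential $f_\perp=6\eta^2H(H+1)\le9\eta^2H^2$. Lemma A.3 gives

$$\sum_v\mathrm{gap}_v\le54\eta H^2T+6\ell^2D/\eta.$$

For every $c\in[1/(10HT),1/(10H)]$, the grid $\mathcal E$ has a point in $(c/2,c]$. Choosing such a point for $c=\sqrt{D/T}/(10H)$ proves the first bound.

*Step 3. Squared bias.* The weights in (10) sum to at most one. So the positive parts $(f_v-f_\perp)_+$ also satisfy (10), with $g_v=0$. They vanish at last stops, and $f_v-f_\perp\ge\eta\Delta_v-6\eta^2H^2$. Lemma A.3 gives

$$\sum_t\big(\eta\Delta_t-6\eta^2H^2\big)_+\le3\ell^2D\qquad\text{for every }\eta\in\mathcal E.$$

If $\Delta_t\ge2H/T$, the grid point for $c=\Delta_t/(12H^2)$ makes the $t$th summand at least $\Delta_t^2/(48H^2)$. The other episodes contribute at most $4H^2$ to $\sum_t\Delta_t^2$. Summing the display over the at most $\ell$ grid points gives

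$$\sum_t\Delta_t^2\le144\ell^3H^2D+4H^2.\qquad∎$$

### A.7 PROOF OF RESTRICTED REGRET

*Proof of Lemma 5.5.* By Assumption 3.1, choose $\theta$ with $\|\theta\|_2\le B$ and $|Q^Z-\phi^\top\theta|\le\kappa$ on root pairs. Put $e_t=\hat Y_t-x_t^\top\theta$, so that $|e_t|\le3H$.

*Step 1. Prediction error.* Let $u_t$ be the root pair of episode $t$. The variable $Y_t-\Delta_t$ is the reward before the first stop plus $V^Z$ at that stop. It lies in $[0,H]$ and has mean $Q^Z(u_t)$ given the history through the root action. Put $\xi_t=Y_t-\Delta_t-Q^Z(u_t)$. Then

$$Y_t=x_t^\top\theta+\xi_t+b_t,\qquad|b_t|\le|\Delta_t|+\kappa,$$

and (5) reads $\sum_te_t^2\le\Lambda+2\sum_te_t(\xi_t+b_t)$.

By Hoeffding's lemma, (6) applies to $(e_t\xi_t-e_t^2/8)/H^2$. This gives $2\sum_te_t\xi_t\le\frac14\sum_te_t^2+2H^2\ell$. Also $2e_tb_t\le e_t^2/4+4b_t^2$. Therefore

$$\sum_te_t^2\le2\Lambda+4H^2\ell+8\sum_tb_t^2.$$

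Use Lemma 5.4 and $d\le D$, and apply (7) to $e_t^2/(9H^2)$. We obtain

$$\sum_t\mathbb E_te_t^2=\widetilde O(H^2D+\kappa^2T)=\widetilde O(\gamma^2T/m).\tag{14}$$

*Step 2. One root decision.* Fix a root $s$ and predictions $\hat f$, and let $\rho$ be the distribution used by Procedure 1. Put $f(a)=\phi(s,a)^\top\theta$, $e=f-\hat f$, and $\sigma^2=\mathbb E_\rho e^2$. For every action $a$,

$$f(a)-\mathbb E_\rho f=\big(e(a)-\hat g(a)\big)+\mathbb E_\rho\hat g-\mathbb E_\rho e.$$

The function $\sqrt\omega\,e$ is exactly linear in the vectors of Procedure 1, with coefficient $(\theta,-2H)$. Also $\sum_{b\in\mathcal L}\omega(b)e(b)^2\le2m\sigma^2$. Lemma A.1 therefore gives $\omega(a)e(a)^2\le4m\sigma^2+2T^{-2}$. By the AM–GM inequality,

$$e(a)-\hat g(a)\le\gamma+\frac{e(a)^2}{4(\gamma+\hat g(a))}=\gamma+\frac{\omega(a)e(a)^2}{4\gamma}.$$

Since $\omega\hat g\le\gamma$ and $\hat g(\hat a)=0$, we have $\mathbb E_\rho\hat g\le\gamma/2$. Finally, $|\mathbb E_\rho e|\le\sigma\le\gamma/2+\sigma^2/(2\gamma)$. Together these give

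$$\max_af(a)-\mathbb E_\rho f\le2\gamma+\frac{2m\sigma^2+T^{-2}}{\gamma}.\tag{15}$$

*Step 3. Summing the losses.* At unstored noninitial states, $\pi_t$ plays action 1 and $V^Z=Q^Z(\cdot,1)$. Telescoping the Bellman equations thus gives

$$J^Z-J(\pi_t)=\mathbb E_t\big[V^Z(S_1)-Q^Z(u_t)\big]+\mathbb E_t\sum_{v\text{ in episode }t}\mathrm{gap}_v.$$

By (15), the first term is at most $2\kappa+2\gamma+(2m\,\mathbb E_te_t^2+T^{-2})/\gamma$. By (14), these terms sum to $\widetilde O(\gamma T)$, since $\kappa\le\gamma$ and $\gamma^2T\ge1$.

The gaps of one episode sum to a number in $[0,H^2]$. By (7) and Lemma 5.4, the second terms sum to $\widetilde O(H\sqrt{DT}+H^2)$. This is also $\widetilde O(\gamma T)$, because $H\le D\le T$. Since $\gamma T=H\sqrt{mDT}+\sqrt m\,\kappa T$, the lemma follows. ∎
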